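# Similarity matrices without absolute values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf W$ be generic data from independent subspaces of dimensions $d_i$, with $n_i>d_i$ points in the $i$th subspace. Write $\mathbf W=BP$, where $B$ is a basis taken from the union of the subspaces. The entrywise absolute value of $P^TP$ is known to become a similarity matrix at the power $\max d_i$. We ask which power is needed when the signs are kept. If some power of $P^TP$ is a similarity matrix, then the first such power is at most $1+\sum_i(d_i-1)\lfloor n_i^2/4\rfloor$. This bound is attained up to $O(\sum_i d_i^2n_i)$, even by a reduced row echelon form when all $n_i\ge 2d_i$. For almost every data set, however, a power of size $O(\sum_i d_i^3)$ suffices for each basis $B$, whatever the number of points. If all $d_i\ge6$, every generic data set has a basis that requires a power of this size. We also obtain analogues of Wielandt's theorem without positivity. Among $N\times N$ matrices having a power with no zero entry, the largest first such power is $\Theta(N^3)$ for real symmetric matrices, $N^{\Theta(N)}$ for real matrices, and $N^{(1+o(1))N}$ for complex matrices.

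*Keywords:* subspace segmentation, pre-similarity matrix, shape interaction matrix, exponent of a matrix, rule of signs.

## 1. Introduction

Many methods for segmenting data from a union of subspaces begin with a similarity matrix, whose nonzero entries mark the pairs of points from a common subspace. Aldroubi, Sekmen, Koku and Cakmak [1] obtained one from any factorization $\mathbf W=BP$ in which the basis $B$ lies in the union. For generic data from independent subspaces, they take the entrywise absolute value of $P^TP$ and raise it to the power $d_{max}=\max_i d_i$. Their framework covers the shape interaction matrix [2], the reduced row echelon form [3] and the skeleton decomposition. It was extended to CUR decompositions in [4].

In [1], a matrix is called a *pre-similarity matrix* if one of its powers is a similarity matrix, and the first such power is its *order*. The definition allows entries of both signs, but the bounds in [1,4] apply only after the signs are discarded. One signed matrix is examined in [1], the shape interaction matrix, and it is idempotent. This leaves a natural question:

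*How large can the order of $P^TP$ itself be?*

For nonnegative matrices, questions of this kind are about walks in a graph. If a nonnegative $N\times N$ matrix has a positive power, then the first one occurs by $(N-1)^2+1$, by Wielandt's theorem [5], and by $2N-2$ if the matrix is symmetric [6]. With signs, walks can cancel, and a different entry may vanish at each power. The theory of powers of sign patterns [7] records where cancellation is possible, but not at which powers it occurs in a given matrix.

The closest method is that of Johnson, Lins and Walch [8]. They applied Descartes' rule of signs to the entries of $A^t$ to study real powers of doubly nonnegative matrices. We take this idea from them. Applied entry by entry to $n$ points in dimension $d$, it bounds the order by $1+(d-1)\binom n2$. We know of no earlier study of the order in the signed case. We show that for $n$ much larger than $d$ the worst case is asymptotically half of this bound, and that for almost all data the dependence on $n$ disappears.

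### 1.1. Paper contributions

The first three items concern generic data from independent subspaces.

- The largest possible order of $P^TP$ is $\frac14\sum_i(d_i-1)n_i^2+O(\sum_i d_i^2n_i)$ (Theorem 2). If all $n_i\ge2d_i$, the same is true for echelon and skeleton factorizations (Corollary 1). For four-dimensional subspaces with many points, the bound $4$ of [1] thus becomes about $\frac34\sum_i n_i^2$.
- For almost every data set, all bases from the union give order at most $1+2\sum_i d_i(d_i+1)^2$ (Theorem 3). The basis may depend on the data in any way.
- For every data set, some basis gives a finite order greater than $2\sum_i\lfloor d_i/6\rfloor^3$ (Theorem 4).
- Without nonnegativity, the linear bound for symmetric matrices becomes $\Theta(N^3)$, and Wielandt's quadratic bound becomes $N^{\Theta(N)}$ (Theorems 5 and 6). The cubic growth occurs although the matrix has only $O(N^2)$ free parameters.

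## 2. Preliminaries

The first two definitions follow [1].

**Definition 1** *(Independence and genericity).* Subspaces $S_1,\dots,S_M$ of $\mathbb R^D$ are *independent* if their sum is direct. A family of more than $d$ vectors in a $d$-dimensional space is *generic* if any $d$ of them are linearly independent.

**Definition 2** *(Similarity and order).* A symmetric matrix is a *similarity matrix* for $\mathbf W=[w_1\cdots w_N]$ if its $(h,j)$ entry is nonzero exactly when $w_h$ and $w_j$ belong to the same subspace. A matrix $\Pi$ is a *pre-similarity matrix* if $\Pi^k$ is a similarity matrix for some integer $k\ge1$. The least such $k$ is $\operatorname{ord}(\Pi)$.

**Definition 3** *(Zero set).* For a square matrix $G$, let $Z(G)$ be the set of integers $k\ge1$ for which $G^k$ has a zero entry.

We use the following classical fact [9, Part V, Problem 77].

**Theorem 1** *(Rule of signs). Let $0<\mu_1<\dots<\mu_s$, and let $c_1,\dots,c_s$ be real and not all zero. The number of real zeros of $t\mapsto\sum_l c_l\mu_l^t$ is at most the number of sign changes in $c_1,\dots,c_s$, with zero terms omitted.*

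In particular, there are at most $s-1$ zeros. Hence the matrix $(\mu_l^{t_m})_{l,m=1}^s$ is invertible whenever $t_1,\dots,t_s$ are distinct.

**Example 1.** Take three points in a single plane:
$$P=\begin{bmatrix}1&1&1\\0&1&-4\end{bmatrix},\qquad P^TP=\begin{bmatrix}1&1&1\\1&2&-3\\1&-3&17\end{bmatrix}.$$
Then $P^TP$ is a similarity matrix, but the $(1,2)$ entry of its square is zero. So the remark in [1] that all powers beyond the order are similarity matrices does not extend to signed matrices.

## 3. Main results

**Assumptions 1.** The columns of $\mathbf W\in\mathbb R^{D\times N}$ lie in a union $\mathcal U$ of independent subspaces $S_1,\dots,S_M$ of dimensions $d_i\ge1$. Exactly $n_i>d_i$ columns lie in $S_i$, and they are generic for $S_i$. For notational convenience, the columns are sorted by subspace.

Call $\mathbf W=BP$ *admissible* if the columns of $B$ lie in $\mathcal U$ and form a basis of the column space of $\mathbf W$.

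**Theorem 2.**

*(a) Let $\mathbf W$ satisfy Assumptions 1, and let $\mathbf W=BP$ be admissible. If $P^TP$ is a pre-similarity matrix, then*
$$\operatorname{ord}(P^TP)\le 1+\sum_{i=1}^M(d_i-1)\Big\lfloor \frac{n_i^2}{4}\Big\rfloor .$$

*(b) For any integers $n_i>d_i\ge1$, there are data satisfying Assumptions 1 and an admissible factorization for which $P^TP$ is a pre-similarity matrix and*
$$\operatorname{ord}(P^TP)\ge 1+\sum_{i=1}^M(d_i-1)\Big\lfloor \frac{(n_i-d_i)^2}{4}\Big\rfloor .$$

We first reduce to one subspace, and then prove three lemmas.

Fix a basis of each $S_i$, and let $X_i\in\mathbb R^{d_i\times n_i}$ hold the coordinates of its data. An admissible $B$ has exactly $d_i$ columns in $S_i$. Permuting the columns of $B$ does not change $P^TP$, so we may write
$$P=\operatorname{diag}(P_1,\dots,P_M),\qquad P_i=C_iX_i,\qquad C_i\in GL_{d_i}(\mathbb R).$$
Every choice of the $C_i$ occurs. Put $G_i=P_i^TP_i$.

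Each entry of $G_i^k$ is a linear combination of the $k$th powers of the positive eigenvalues of $G_i$. By Theorem 1, it vanishes either for all $k\ge1$ or for at most $d_i-1$ values of $k$. Thus $P^TP$ is a pre-similarity matrix if and only if every $Z(G_i)$ is finite. In that case,
$$\operatorname{ord}(P^TP)=\min\Big\{k\ge1:\ k\notin\bigcup_i Z(G_i)\Big\}.\tag{3.1}$$

When treating one block we drop the index $i$. Then $P=[p_1\cdots p_n]\in\mathbb R^{d\times n}$, $G=P^TP$, and
$$G^k(h,j)=p_h^T(PP^T)^{k-1}p_j.\tag{3.2}$$
The diagonal entries are positive. Theorem 1 also gives the following criterion.

$(\ast)$ *If $PP^T$ is diagonal with distinct diagonal entries, and the supports of any two columns of $P$ meet, then $Z(G)$ is finite.*

**Lemma 1.** *If $Z(G)$ is finite, then $|Z(G)|\le(d-1)\lfloor n^2/4\rfloor$.*

**Proof.** Write $G=\sum_{l=1}^d\lambda_lv_lv_l^T$, with orthonormal $v_l$ and $0<\lambda_1\le\dots\le\lambda_d$. Choose $\sigma_l(j)\in\{\pm1\}$ with $\sigma_l(j)v_l(j)\ge0$. For $h<j$, collect equal eigenvalues in
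$$G^k(h,j)=\sum_l\lambda_l^k\,v_l(h)v_l(j).$$
Each nonzero coefficient has the sign of one of its summands. So the signs of the nonzero coefficients form a subsequence of $(\sigma_l(h)\sigma_l(j))_{l=1}^d$. By Theorem 1, the number of zeros is at most the number of $l<d$ for which
$$\sigma_l(h)\sigma_{l+1}(h)\ne\sigma_l(j)\sigma_{l+1}(j).$$
For fixed $l$, the function $\sigma_l\sigma_{l+1}$ splits the $n$ indices into two classes, so it separates at most $\lfloor n^2/4\rfloor$ pairs. Now sum over $l$. □

For the lower bounds we use two curves in $\mathbb R^d$, with coordinates numbered $0,\dots,d-1$. Given $q>1$, define $c_l>0$ by
$$\prod_{s=1}^{d-1}(1-q^{-s}z)=\sum_{l=0}^{d-1}(-1)^lc_l^2z^l.\tag{3.3}$$
For real $a,b$, set
$$\Lambda=\operatorname{diag}(1,q,\dots,q^{d-1}),\qquad \xi(a)=\big(c_lq^{-al}\big)_l,\qquad \eta(b)=\big((-1)^lc_lq^{-bl}\big)_l .$$

**Lemma 2.** *We have $\xi(a)^T\Lambda^k\eta(b)=0$ if and only if $k-a-b\in\{1,\dots,d-1\}$. Any family of at most $d$ vectors $\xi(a)$ and $\eta(b)$, with distinct $a$'s and distinct $b$'s, is linearly independent.*

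**Proof.** The inner product equals (3.3) at $z=q^{k-a-b}$. After coordinate $l$ is divided by $c_l$, the vectors are Vandermonde columns at the distinct nodes $q^{-a}$ and $-q^{-b}$. □

Each pair $\xi(a),\eta(b)$ thus accounts for $d-1$ consecutive powers. The next lemma places these runs end to end.

**Lemma 3.** *Let $d\ge1$ and $m,r\ge0$ be integers, let $\kappa\in\{1,2\}$, and suppose $n=m+\kappa d>d$. There is $P\in\mathbb R^{d\times n}$ with generic columns such that $Z(P^TP)$ is finite and contains*
$$r+1,\ r+2,\ \dots,\ r+(d-1)\lfloor m^2/4\rfloor .$$
*If $\kappa=2$, the first $d$ columns of $P$ can be taken to form the identity matrix.*

**Proof.** For $d=1$, take a row of ones. Let $d\ge2$, $q=2$, $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Put
$$a_h=(d-1)h\quad(0\le h<m_1),\qquad b_j=r+(d-1)m_1j\quad(0\le j<m_2).$$
Let $Y$ be the $d\times m$ matrix with columns $\varepsilon\Lambda^{1/2}\xi(a_h)$ and $\varepsilon\Lambda^{1/2}\eta(b_j)$. Choose $\varepsilon>0$ so small that $2\Lambda-(\kappa-1)I-YY^T$ is positive definite, and let $T$ be the positive square root of this matrix. For $O,O'\in SO(d)$, set
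$$P=[\,Y\ \ TO\,]\quad\text{if }\kappa=1,\qquad P=[\,O'\ \ Y\ \ TO\,]\quad\text{if }\kappa=2.$$

In both cases $PP^T=2\Lambda$. By (3.2), the entries of $G^k$ include the numbers $2^{k-1}\varepsilon^2\xi(a_h)^T\Lambda^k\eta(b_j)$. By Lemma 2, $Z(G)$ contains every $a_h+b_j+s$ with $1\le s\le d-1$. These are the required integers.

It remains to choose $O$ and $O'$. Each $d\times d$ minor of $P$ is a polynomial in $(O,O')$, and none vanishes identically on $SO(d)^2$. Indeed, the selected columns of $Y$ are independent by Lemma 2. Take the selected columns of $O'$, if any, orthogonal to them, and let $E$ be the span obtained so far. Then take the selected columns of $O$ orthogonal to $T^{-1}E$.

No entry in the top row of $P$ vanishes identically either, since $c_0=1$ and a column of a rotation can be any unit vector. As $SO(d)^2$ is a connected analytic manifold, one choice makes all these minors and entries nonzero. The columns are then generic, and $Z(G)$ is finite by $(\ast)$. If $\kappa=2$, replace $P$ by $O'^TP$, which leaves $G$ unchanged. □

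**Proof of Theorem 2.** Part (a) follows from Lemma 1 and (3.1). For (b), apply Lemma 3 to each block with $\kappa=1$, taking $r$ to be the total length of the runs supplied by the preceding blocks. Let $\mathbf W=P=\operatorname{diag}(P_1,\dots,P_M)$ and $B=I$, and use (3.1). □

### 3.1. Echelon and skeleton factorizations

The echelon factor of $\mathbf W$ consists of the nonzero rows of its reduced row echelon form. A skeleton factor is $A^{-1}R$, where $A$ is an invertible submatrix of size $\operatorname{rank}\mathbf W$ and $R$ consists of the rows of $\mathbf W$ through $A$. Both come from admissible factorizations [1]. Restricting to them does not change the leading term in Theorem 2.

**Corollary 1.** *Let $n_i\ge2d_i\ge2$ for all $i$. There are data satisfying Assumptions 1 whose echelon factor $P$ is also a skeleton factor, and for which $P^TP$ is a pre-similarity matrix of order at least*
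$$1+\sum_i(d_i-1)\lfloor(n_i-2d_i)^2/4\rfloor .$$

**Proof.** Repeat the proof of Theorem 2(b) with $\kappa=2$. The matrix $\mathbf W=P$ is already in reduced row echelon form. Its pivot columns give a skeleton with $A=I$ and $R=\mathbf W$. □

### 3.2. Almost all data

The shape interaction matrix $\operatorname{SIM}(\mathbf W)$ is the orthogonal projection onto the row space of $\mathbf W$. It decides whether all admissible bases give a finite order.

**Proposition 1.** *Under Assumptions 1, $P^TP$ is a pre-similarity matrix for every admissible factorization if and only if $\operatorname{SIM}(\mathbf W)$ is a similarity matrix.*

**Proof.** The row spaces of $P$ and $\mathbf W$ agree. Hence $\operatorname{SIM}(\mathbf W)$ is a polynomial in $P^TP$ with no constant term. An entry that vanishes in all powers of $P^TP$ therefore vanishes in $\operatorname{SIM}(\mathbf W)$, which proves sufficiency. For necessity, take $C_i=(X_iX_i^T)^{-1/2}$. As in [1], $P^TP$ is then $\operatorname{SIM}(\mathbf W)$, which equals all its powers. □

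**Theorem 3.** *Let $\mathbf W$ satisfy Assumptions 1. Suppose that, for each $i$, the entries of $X_i$ are algebraically independent over $\mathbb Q$. Then, for every admissible factorization, $P^TP$ is a pre-similarity matrix and*
$$\operatorname{ord}(P^TP)\le1+2\sum_{i=1}^M d_i(d_i+1)^2 .$$

The excluded data form a countable union of hypersurfaces. This set has measure zero and does not depend on $B$.

**Proof.** Work with one block $X=[x_1\cdots x_n]$, and write $P=CX$. The $(h,j)$ entry of $X^T(XX^T)^{-1}X$ is a rational function of $X$ over $\mathbb Q$. It is positive at any matrix of rank $d$ with $x_h=x_j\ne0$, and such matrices exist because $n>d$. By algebraic independence it is nonzero at our $X$. Proposition 1 now shows that the numbers
$$z_{hj}=|\{k\ge1:\ G^k(h,j)=0\}|$$
are finite, and hence at most $d-1$. By (3.1), it suffices to prove $|Z(G)|\le2d(d+1)^2$.

Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of the symmetric matrices $\Gamma=C^TC$ and $\Phi=XX^T$. Its transcendence degree over $\mathbb Q$ is at most $\tau=d(d+1)$. We have
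$$G^k(h,j)=x_j^TH_kx_h,\qquad H_k=\Gamma(\Phi\Gamma)^{k-1}=C^T(PP^T)^{k-1}C.$$
Each $H_k$ is invertible and has entries in $\mathbb K$.

Given any ordering of the columns, let $\mathbb K_{<j}$ be obtained from $\mathbb K$ by adjoining the entries of the columns before $x_j$. Define the *loss* at $j$ by
$$\ell_j=d-\operatorname{trdeg}\big(\mathbb K_{<j}(x_j)/\mathbb K_{<j}\big)\ge0 .$$
Transcendence degrees add in towers, and $\mathbb K(X)$ has transcendence degree at least $dn$ over $\mathbb Q$. Thus, for every ordering,
$$\sum_j\ell_j\le\tau.\tag{3.4}$$
If $x_j$ lies in a subspace of dimension $e$ defined over $\mathbb K_{<j}$, then $\ell_j\ge d-e$.

**Claim 1.** *For every $h$, $\sum_j z_{hj}\le\tau$.*

**Proof of claim.** Write $p_h=y_1+\dots+y_s$, where the $y_l$ are nonzero eigenvectors of $PP^T$ with distinct eigenvalues $\mu_l$. Then
$$H_kx_h=C^T\sum_{l=1}^s\mu_l^{k-1}y_l.$$
By Theorem 1, any $s$ of these vectors with distinct $k$ are independent, and $z_{hj}\le s-1$. So, for $j\ne h$, the vector $x_j$ is orthogonal to $z_{hj}$ independent vectors with entries in $\mathbb K(x_h)$. In an ordering that starts with $x_h$, this gives $\ell_j\ge z_{hj}$. Since $z_{hh}=0$, the claim follows from (3.4). □

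Now use the ordering $1,\dots,n$. Call $j$ *heavy* if $\ell_j\ge d/2$, and *light* otherwise.

**Claim 2.** *If $j$ is light, then at most $\ell_j$ light indices $h<j$ have $z_{hj}>0$.*

**Proof of claim.** Put $e=\ell_j<d/2$, and suppose that $h_0<\dots<h_e$ are such indices. Choose $k_s$ so that $v_s=H_{k_s}x_{h_s}$ is orthogonal to $x_j$. If $v_0,\dots,v_e$ were independent, we would have $\ell_j\ge e+1$. So some $v_s$ lies in the span of $v_0,\dots,v_{s-1}$, and
$$x_{h_s}\in H_{k_s}^{-1}\operatorname{span}(v_0,\dots,v_{s-1}).$$
This subspace is defined over $\mathbb K_{<h_s}$ and has dimension at most $e$. Hence $\ell_{h_s}\ge d-e>d/2$, although $h_s$ is light. □

Use Claim 1 for the entries with a heavy index, and Claim 2 for the rest. Since $\tau\le2(d+1)\ell_j$ for heavy $j$, we obtain
$$|Z(G)|\le\sum_{j\text{ heavy}}\tau+(d-1)\sum_{j\text{ light}}\ell_j\le2(d+1)\sum_j\ell_j\le2d(d+1)^2 .$$
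This proves the theorem. □

### 3.3. A basis of large order for any data

The cubic dependence in Theorem 3 cannot be improved by excluding more data.

**Theorem 4.** *Every $\mathbf W$ satisfying Assumptions 1 has an admissible factorization for which $P^TP$ is a pre-similarity matrix and*
$$\operatorname{ord}(P^TP)\ge1+2\sum_{i=1}^M\lfloor d_i/6\rfloor^3 .$$

The data now prescribe inner products between the vectors we construct. To make room for these constraints, we replace single points of the curves $\xi$ and $\eta$ by spans of consecutive points. Let $L_t\subset\mathbb R^d$ be the span of the first $t$ coordinate vectors.

**Lemma 4.** *Fix $1\le t\le d$ and $\alpha>-t/2$. As $q\to\infty$, the span of $\xi(\alpha),\xi(\alpha+1),\dots,\xi(\alpha+t-1)$ converges to $L_t$. The same holds for $\eta$.*

**Proof.** By (3.3), $c_l\sim q^{-l(l+1)/4}$. For either curve, the minor on rows $l_1<\dots<l_t$ has absolute value
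$$\prod_{h}c_{l_h}q^{-\alpha l_h}\prod_{h<h'}\big(q^{-l_h}-q^{-l_{h'}}\big)\ \sim\ q^{-\sum_h\varphi_h(l_h)},$$
where $\varphi_h(l)=l(l+1)/4+(\alpha+t-h)l$. For $l\ge h-1$,
$$\varphi_h(l+1)-\varphi_h(l)=\frac{l+1}{2}+\alpha+t-h\ge\alpha+\frac t2>0 .$$
Since $l_h\ge h-1$, every other minor is negligible compared with the minor on rows $0,\dots,t-1$. So the normalized Plücker coordinates converge to those of $L_t$. □

**Proof of Theorem 4.** Work with one block, put $m=\lfloor d/6\rfloor$, and let $r\ge0$ be an integer. As in Theorem 2(b), it suffices to choose $C$ so that $Z(G)$ is finite and contains $r+1,\dots,r+2m^3$.

Let $U=(XX^T)^{-1/2}X=[u_1\cdots u_n]$, so that $UU^T=I$. We take $P=\Lambda^{1/2}OU$ with $O$ orthogonal. Then $PP^T=\Lambda$ and
$$G^k(h,j)=(Ou_h)^T\Lambda^k(Ou_j).\tag{3.5}$$
If $m=0$, take any $q>1$ and choose the top row of $O$ orthogonal to no $u_j$. Then $(\ast)$ applies. Assume from now on that $m\ge1$.

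*Step 1: subspaces that force zeros.* For $0\le h,j<m$, put $t=2h+1$ and $t'=2j+2$, and define
$$\alpha_t=2mh+\tfrac34-t,\qquad \alpha_{t'}=r+2m^2j+\tfrac54-t'.$$
Then $\alpha_t+t/2\ge\frac14$ and $\alpha_{t'}+t'/2\ge\frac14$. Set
$$K_t=\operatorname{span}\{\xi(\alpha_t+s):0\le s<t\},\qquad K_{t'}=\operatorname{span}\{\eta(\alpha_{t'}+s):0\le s<t'\},$$
where $s$ runs over integers. By Lemma 2, $\Lambda^kK_{t'}$ is orthogonal to $K_t$ for every integer $k$ with
$$\alpha_t+\alpha_{t'}+t+t'-1\le k\le\alpha_t+\alpha_{t'}+d-1.$$
This range starts at $r+2m(h+mj)+1$ and contains $d+1-t-t'\ge2m$ integers. As $h$ and $j$ vary, the ranges cover $r+1,\dots,r+2m^3$.

*Step 2: matching the data.* We show that, for large $q$, there are $v_t\in K_t$, $1\le t\le2m$, with the same Gram matrix as $u_1,\dots,u_{2m}$. The latter vectors are independent by genericity. So Gram–Schmidt gives $y_t\in L_t\setminus L_{t-1}$ with that Gram matrix, and the $y_t$ do not depend on $q$.

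Suppose that $v_1,\dots,v_{t-1}$ have been found for all large $q$, with $v_s\to y_s$ as $q\to\infty$. By Lemma 4, there are linear isometries $J:L_t\to K_t$ converging to the inclusion of $L_t$ in $\mathbb R^d$. Consider the $t$ equations in $z\in L_t$
$$\langle Jz,v_s\rangle=\langle u_t,u_s\rangle\quad(s<t),\qquad \|z\|^2=\|u_t\|^2 .$$
At the limiting values of $J,v_1,\dots,v_{t-1}$, they have the solution $z=y_t$. Their gradients there are $y_1,\dots,y_{t-1},2y_t$, which form a basis of $L_t$. The implicit function theorem gives solutions $z\to y_t$ for large $q$. Put $v_t=Jz$. This completes the induction.

Fix a large $q$ and an orthogonal $O$ with $Ou_t=v_t$ for $t\le2m$. By (3.5) and Step 1, $Z(G)$ contains the required integers.

*Step 3: finiteness of $Z(G)$.* Each $v_t$ is obtained by applying a nonzero polynomial in $\Lambda^{-1}$, of degree less than $t$, to a vector with no zero coordinate. So $v_t$ has fewer than $2m$ zero coordinates.

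Let $E=\operatorname{span}(v_1,\dots,v_{2m})$. For $j>2m$, genericity gives $Ou_j\notin E$. Replace $O$ by $O'O$, where $O'$ is the identity on $E$ and a rotation on $E^\perp$. If the coordinate vector $e_l$ is not in $E$, then $\langle e_l,O'Ou_j\rangle$ is a nonconstant analytic function on the connected group $SO(E^\perp)$. Choose $O'$ so that all these values are nonzero.

At most $2m$ coordinate vectors lie in $E$. Hence every column of $P$ has at most $2m$ zero coordinates. Since $4m<d$, any two supports meet, and $(\ast)$ applies. □

**Corollary 2.** *For generic data with $n>d\ge2$ points in one subspace, the largest finite order of $P^TP$ over all data and admissible bases is $\Theta(dn^2)$. For almost every fixed data set, the largest order over all admissible bases is $\Theta(d^3)$. The implied constants are absolute.*

**Proof.** For the first statement, the upper bound is Theorem 2(a). The lower bound is Theorem 2(b) if $n\ge2d$, and Theorem 4 if $n<2d$. The second statement combines Theorems 3 and 4. □

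### 3.4. Wielandt's bound without positivity

If some power $A^k$, $k\ge1$, has no zero entry, call the least such $k$ the *exponent* of $A$.

**Theorem 5.** *Let $N\ge2$. Among real symmetric $N\times N$ matrices that have an exponent, the largest exponent lies between $N^3/27-O(N^2)$ and $N^3$. The lower bound is achieved by positive semidefinite matrices.*

**Proof.** For the lower bound, use Theorem 2(b) with $M=1$, $n_1=N$ and $d_1=\lceil N/3\rceil$.

For the upper bound, let $A$ have exponent $r$ and spectral projections $E_\lambda$. For integers $0\le t\le(r-1)/2$,
$$A^{r-2t}=\sum_{\lambda\ne0}(\lambda^{-2})^t\lambda^rE_\lambda.$$
Each entry is an exponential sum in $t$ with at most $N$ positive bases, and it is nonzero at $t=0$. So it has at most $N-1$ zeros. Each of $t=1,\dots,\lfloor(r-1)/2\rfloor$ is a zero of an entry on or above the diagonal. Therefore $(r-2)/2\le(N-1)\binom{N+1}2$, which gives $r\le N^3-N+2\le N^3$. □

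Symmetry is essential for a polynomial bound. The next proof adapts two ideas from the covering of intervals by arithmetic progressions [10,11]: sorting integers by their last nonzero digit, and multiplying the vanishing conditions together to obtain one linear recurrence.

**Theorem 6.** *Among complex $N\times N$ matrices that have an exponent, the largest exponent is $N^{(1+o(1))N}$. Among real ones, it lies between $N^{(1/2-o(1))N}$ and $N^{(1+o(1))N}$.*

**Proof.** *Upper bound.* The span $\mathcal A$ of $A,A^2,\dots$ has dimension at most $N$. So the homogeneous polynomials of degree $N^2$ on $\mathcal A$ form a space of dimension at most
$$\rho=\binom{N^2+N-1}{N-1}=N^{(1+o(1))N}.$$
This space is invariant under the linear map $(\mathcal Tf)(Y)=f(AY)$. It contains the product $\pi$ of all entries, and $\pi(A^k)=(\mathcal T^{k-1}\pi)(A)$. By the Cayley–Hamilton theorem, if this vanishes for $k=1,\dots,\rho$, then it vanishes for all $k$.

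*Complex lower bound.* Let $1\le m\le s$, $\beta=m^2+1$ and $\omega=e^{2\pi\mathrm i/\beta}$. Let $\Delta=\operatorname{diag}(\lambda_0,\dots,\lambda_{s^2})$ with $\lambda_l=e^{2\pi\mathrm i/\beta^l}$, so that $\lambda_0=1$. Arrange the indices $1,\dots,s^2$ in an $s\times s$ grid, and form two matrices.

- For each grid row and each $a\in\{1,\dots,m\}$, the matrix $X$ has a row equal to $1$ at index $0$, to $\omega^{-a}$ on that grid row, and to $0$ elsewhere.
- For each grid column and each $b\in\{0,m,\dots,(m-1)m\}$, the matrix $Y$ has a column equal to $1$ at index $0$, to $-\omega^{-b}$ on that grid column, and to $0$ elsewhere.

A grid row meets a grid column in one index. So the entries of $X\Delta^kY$ are the numbers
$$1-\lambda_l^k\omega^{-c},\qquad 1\le l\le s^2,\quad 1\le c\le\beta-1 .$$
Such an entry vanishes exactly when $k\equiv c\beta^{l-1}\pmod{\beta^l}$. Considering the last nonzero digit of $k$ in base $\beta$, we see that some entry vanishes if and only if $r=\beta^{s^2}$ does not divide $k$.

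The matrix $YX$ is singular, because $sm<s^2+1$, and its $(0,0)$ entry is $sm\ne0$. Hence $T=I-\varepsilon YX$ is invertible and nonscalar for small $\varepsilon>0$. For invertible $H$, put
$$\widetilde X=\begin{bmatrix}X\\H\end{bmatrix},\qquad \widetilde Y=[\,\varepsilon Y\ \ TH^{-1}\,],\qquad A=\widetilde X\Delta\widetilde Y .$$
Since $\widetilde Y\widetilde X=I$, we have $A^k=\widetilde X\Delta^k\widetilde Y$. So $A^k$ has a zero entry for $1\le k<r$, while
$$A^r=\begin{bmatrix}\varepsilon XY&XTH^{-1}\\ \varepsilon HY&HTH^{-1}\end{bmatrix}.$$

No entry of $A^r$ vanishes identically in $H$. The block $XY=X\Delta^rY$ has no zero entry, $XT$ has no zero row, and $Y$ has no zero column. For the last block, take $v$ with $v,Tv$ independent. In a basis with $j$th vector $v$ and $h$th vector $Tv-v$, where $h\ne j$, the $(j,j)$ and $(h,j)$ entries of $T$ both equal $1$. All entries of $A^r$ are rational in $H$, so one choice of $H$ makes them all nonzero. This gives a matrix of size $s^2+sm+1$ with exponent $(m^2+1)^{s^2}$.

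The size can be increased by one without changing the exponent. Let $R$ be the identity matrix with its last row repeated, and let $R^\dagger=(R^TR)^{-1}R^T$. Then $(RAR^\dagger)^k=RA^kR^\dagger$, which has a zero entry exactly when $A^k$ does. For large $N$, take
$$s=\lfloor\sqrt N(1-1/\log N)\rfloor,\qquad m=\lfloor\sqrt N/\log N\rfloor .$$
Then $s^2+sm+1\le N$, and the exponent is $N^{(1-o(1))N}$.

*Real lower bound.* Take a complex matrix $A$ of size $\lfloor N/2\rfloor$ with exponent $r$. Multiply it by a scalar of modulus one so that no entry of $A^r$ is real or purely imaginary. Replace each entry $x+\mathrm iy$ of $A$ by $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$. This operation commutes with taking powers, so the resulting real matrix has exponent $r$. Increase its size by one if $N$ is odd. □

## 4. Conclusion

For generic data from independent subspaces, the absolute value in [1] keeps the order at most $d_{max}$. Without it, the worst finite order for $n$ points in a subspace of dimension $d\ge2$ is asymptotic to $(d-1)n^2/4$ as $n/d\to\infty$. For almost all data, the worst order over all bases is $\Theta(d^3)$. Three constants remain undetermined: the constant in this cubic law, the constant in Theorem 5, and the constant in the exponent for real matrices in Theorem 6.
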